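# Disjunctions on cycles: the tractable topologies of temporal constraint networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which constraint graphs make metric temporal reasoning tractable. A topology is an undirected graph in which the edges allowed to carry disjunctions are marked. The labels are otherwise arbitrary, and numbers are written in binary. Given a bound $c\ge1$ on the number of marked edges on any cycle, we decide consistency and construct a scenario in time $N^{O(c^2)}$, where $N$ is the input length. The treewidth, the size of the nonseparable components and the total number of disjunctions may all be unbounded.

Assuming the Exponential Time Hypothesis, there are no other tractable classes of topologies, and the quadratic exponent is optimal in the worst case. Without any hypothesis, the minimal network can be listed in polynomial time exactly when the number of marked edges on a path is bounded. The criterion for consistency also holds for Boolean combinations of arbitrary linear inequalities, provided that the variables of each such constraint are pairwise joined by marked edges, although the exponent is then larger.

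## 1. Introduction

Planning and scheduling problems combine bounds on the time between events with choices among alternative bounds. Dechter, Meiri and Pearl [8] formalized this combination as the temporal constraint satisfaction problem (TCSP). Without choices it is the simple temporal problem (STP), which is solved by shortest paths. With choices it is NP-hard. One aim of [8] was to recover tractability from the topology of the constraint graph, as had been done for finite domains. Decomposition into nonseparable components carried over, at a cost exponential in the size of the largest component. Adaptive consistency and cycle cutsets did not.

For binary constraints over finite domains, the role of topology has since been settled: under standard assumptions, a class of graphs is tractable exactly when its treewidth is bounded (Grohe [10], Marx [19]). For temporal networks this condition is neither necessary nor sufficient. An STP is easy on a complete graph. A TCSP is NP-hard at bounded treewidth, where only pseudo-polynomial time is available (Dabrowski et al. [7]). The obstacle is that composition fragments the intervals [24]. Some further tractable cases are known, notably networks whose disjunctions are all unary [6, 17], but to our knowledge no general criterion has been given.

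We show that the criterion is the largest number $c$ of disjunctive edges on one cycle. Our results are:

1. an algorithm that, given a bound $c\geq 1$, decides consistency and finds a scenario in time $N^{O(c^2)}$;
2. a proof, under the Exponential Time Hypothesis (ETH), that no class of topologies with unbounded $c$ is tractable, and that the worst-case exponent cannot be lowered to $o(c^2)$;
3. an unconditional classification for listing the minimal network, with paths in place of cycles;
4. a polynomial algorithm, for each fixed $c$, for the higher-order linear constraints proposed as future work in [8], with every pair of variables in such a constraint counted as a disjunctive edge.

**Example 1.1.** A laboratory schedules measurements, any two of which may be subject to lower and upper bounds on their time difference. Each measurement must fall within one of its technician's shifts. It must also fall within one of several windows after a furnace is lit, and the lighting time is itself to be chosen. The constraint graph may be complete. Yet every disjunction involves the time origin or the lighting time, so $c\le4$.

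For a different pattern, take two production lines, each a chain of steps with bounded delays. The $i$th step of one line must come well before or well after the $i$th step of the other. The graph is a ladder with disjunctive rungs. No small set of variables meets all the disjunctions, but $c=2$.

Section 2 presents the model. Section 3 reduces the continuous domains to finite sets of candidate values. Section 4 proves the graph decomposition on which the method rests, and Section 5 gives the algorithm. Section 6 contains the lower bounds and the classifications. Section 7 treats higher-order constraints, Section 8 relates the results to other work, and Section 9 concludes.

## 2. The model

A *TCSP* has $n$ real variables. A *constraint* restricts a difference $X_j-X_i$ to a finite union of closed intervals with integer or infinite endpoints. It is *simple* if it consists of one interval. Unary constraints are written as constraints on $X_i-X_0$, where $X_0$ is the time origin. Solutions are then invariant under a common shift, and we treat $X_0$ as an ordinary node of the graph. The length of the input, with numbers in binary, is $N\ge n$.

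**Definition 2.1.** A *marked graph* $G$ is a simple undirected graph with a distinguished set of *marked* edges. A network *lies on* $G$ if its variables are the nodes of $G$, every constraint is on an edge, and every nonsimple constraint is on a marked edge. Edges may be left unconstrained.

We write $c(G)$ for the largest number of marked edges on a cycle, $p(G)$ for the largest number on a path, and $p(u,v)$ for the largest number on a path from $u$ to $v$. Paths and cycles do not repeat nodes, and an empty maximum is zero.

For a set $U$ of nodes, its *boundary* $\partial U$ is the set of nodes outside $U$ with a neighbor in $U$.

A *labeling* selects one interval from each constraint, and so defines an STP. Its *distance graph* has an arc $i\to j$ of length $b$ for each inequality $X_j-X_i\le b$. Shortest path lengths are denoted by $d_{ij}$. We use four facts from [8].

- **(F1)** An STP is consistent if and only if its distance graph has no negative cycle. In that case $x_v=d_{rv}$ is a solution, for any node $r$ from which all distances are finite.
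- **(F2)** In a consistent STP, an assignment to a subset of the variables extends to a solution if and only if it satisfies $x_j-x_i\le d_{ij}$ on that subset.
- **(F3)** The *minimal constraint* $M_{ij}$, the set of values of $X_j-X_i$ over all solutions, is the union of the intervals $[-d_{ji},d_{ij}]$ over the consistent labelings. These constraints form the *minimal network*.
- **(F4)** A network is consistent if and only if all its nonseparable components are. Their solutions can be joined by shifting.

## 3. Candidate values

We may assume that the constraints on the unmarked edges are consistent. Let $s_{ij}$ be the shortest path lengths of the STP that they form. Let $\Sigma$ consist of $0$, all finite endpoints in the network, all finite $s_{ij}$, and the negatives of these numbers. For $q\ge1$ define

$$\Lambda_q=\{\sigma_1+\dots+\sigma_{2q+2}:\ \sigma_i\in\Sigma\}. \tag{3.1}$$

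This set has $N^{O(q)}$ elements and can be listed within that time.

**Lemma 3.1.** *Let $T$ lie on $G$.*

(i) *In a consistent labeling of $T$, every finite $d_{ij}$ with $p(i,j)\le q$ belongs to $\Lambda_q$.*

(ii) *Suppose that $T$ is consistent, $G$ is connected, and every edge carries a bounded constraint. Then $T$ has a solution $x^*$ such that $x^*_v-x^*_u\in\Lambda_q$ whenever $p(u,v)\le q$.*

**Proof.** A shortest path with $m$ marked edges consists of those edges and at most $m+1$ unmarked stretches. A stretch from $a$ to $b$ is itself a shortest path, so its length is $s_{ab}$. The total length is therefore a sum of at most $2m+1$ elements of $\Sigma$. This proves (i).

For (ii), fix a consistent labeling and a shortest path tree with root $r$, and put $x^*_v=d_{rv}$. Let $a$ be the lowest common ancestor of $u$ and $v$. Then $x^*_v-x^*_u$ is the difference between the lengths of the tree paths from $a$ to $v$ and from $a$ to $u$. Both are shortest paths. Together they form a path from $u$ to $v$ in $G$, so they have at most $q$ marked edges in total. Hence $2q+2$ terms suffice. □

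The boundedness assumption is harmless. Let $R\ge1$ bound the absolute values of the finite endpoints. A consistent labeling has a solution in $[-nR,0]^n$, given by the distances from a new source joined to every node by an arc of length zero. We may thus impose $[-nR,nR]$ on every edge without affecting consistency. After this is done, the elements of $\Lambda_q$ are integers of absolute value at most $(2q+2)n^2R$.

## 4. Graphs with few marked edges on every path

A graph with few marked edges on every path need not have small separators. We show that where it is highly connected, a few nodes can be removed so that the highly connected part contains no marked edge. The number of nodes must be linear in $p$ if we are to reach the optimal exponent.

**Theorem 4.1** (Separation). *Let $p(G)\le p$, where $p\ge1$. For every set $S$ of nodes there are disjoint sets $Z$ and $B$, with $|Z|\le12p$, such that:*

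(a) *no marked edge has both ends in $B$;*

(b) *every component of $G-Z-B$ has at most one neighbor in $B$ and contains at most $\frac23|S|$ nodes of $S$.*

*Such sets can be found in time $n^{O(p)}$.*

Call a set *large* if it contains more than $\frac23|S|$ nodes of $S$. If $G-Z$ has no large component for some $Z$ with $|Z|\le12p$, we take $B=\emptyset$. Until the theorem is proved we therefore assume that each such $G-Z$ has a large component. It is unique, and we denote it by $\beta(Z)$. Note that $\partial\beta(Z)\subseteq Z$.

Suppose that $U$ contains more than a third of $S$, and that $\partial U\subseteq Z$ with $|Z|\le12p$. Then $\beta(Z)$ meets $U$ and avoids $\partial U$, so

$$\beta(Z)\subseteq U. \tag{4.1}$$

In particular, *the intersection of two large sets is large whenever its boundary has at most $12p$ nodes.* We also use the standard submodular inequality

$$|\partial(U\cap U')|+|\partial(U\cup U')|\le|\partial U|+|\partial U'|. \tag{4.2}$$

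**Definition 4.2.** A matching with set of ends $Y$ is *free* if $|Y\setminus U|\le|\partial U|$ for every large set $U$.

The next proof adapts the path rotations of Pósa [21].

**Lemma 4.3.** *A free matching of marked edges has fewer than $2p$ edges.*

**Proof.** Suppose that $\mathcal M$ is such a matching with at least $2p$ edges, and let $Y$ be its set of ends. Call a path *admissible* if, whenever it contains a node of $Y$, it contains the edge of $\mathcal M$ at that node. Let $P$ be an admissible path with the largest possible number $j$ of edges of $\mathcal M$. Then $1\le j\le p$. Trim $P$ so that its first and last edges are in $\mathcal M$.

Call the last node of a path its *head*. We allow three moves:

1. Append a neighbor of the head that is neither on the path nor in $Y$.
2. Delete the head, if the last edge is not in $\mathcal M$.
3. Suppose the head $h$ is adjacent to a node $v$ of the path, with successor $v^+\ne h$ and $vv^+\notin\mathcal M$. Replace the edge $vv^+$ by $vh$, so that $v^+$ becomes the head.

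The moves preserve the first node, admissibility, and the set of edges of $\mathcal M$ on the path. Let $K$ be the set of heads of all paths obtainable from $P$, including $P$ itself. Then $K\cap Y\subseteq V(P)$, and so

$$|Y\setminus K|\ge4p-2j\ge2p. \tag{4.3}$$

We first show that $\partial K\subseteq V(P)$. Let $v\notin V(P)$ be adjacent to the head of an obtainable path $P'$. If $v$ is on $P'$, it was appended earlier, so $v\in K$. If $v$ is not on $P'$ and $v\notin Y$, move 1 gives $v\in K$. In the remaining case $v\in Y$, and by admissibility its partner in $\mathcal M$ is not on $P'$ either. Appending both nodes contradicts the choice of $j$.

Deleting the edges of $\mathcal M$ from $P$ leaves the first node, the last node, and $j-1$ *segments*. Each segment joins two distinct nodes of $Y$. Let $I$ be a subpath of a segment whose two distinct ends are outside $K$. We claim that no inner node of $I$ belongs to $K\cup\partial K$.

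Consider an obtainable path that contains $I$, in either direction. Its head is not an inner node of $I$, and it is not an end of $I$ because the ends are outside $K$. Suppose the head is adjacent to a node $v$ such that $vv^+$ is an edge of $I$. Then move 3, followed by applications of move 2 along $I$, makes an end of $I$ the head. This is impossible. Hence the head is adjacent to no inner node of $I$, and no move removes an edge of $I$. By induction every obtainable path contains $I$, and the claim follows.

Thus the nodes of a segment that are outside $K$ form a subpath, possibly empty, and only its ends can belong to $\partial K$. Charge each such end that lies in $\partial K$ to the end of the segment on the same side. If the subpath is a single node, choose either side. The node receiving the charge is in $Y$, and it either belongs to $K$ or is the boundary node itself. Charge the first node of $P$ to itself if it is in $\partial K$.

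This maps $\partial K$ injectively into $Y\cap(K\cup\partial K)$. The last node of $P$ is in $Y\cap K$ and receives no charge. Therefore

$$|\partial K|<|Y\cap(K\cup\partial K)|\le2j\le2p. \tag{4.4}$$

Let $U=\beta(\partial K)$, so that $|\partial U|\le|\partial K|$. Either $U\subseteq K$, or $U$ is disjoint from $K\cup\partial K$. In the first case (4.3) and (4.4) give $|Y\setminus U|>|\partial U|$. In the second case (4.4) gives the same inequality. This contradicts the freeness of $\mathcal M$. □

**Lemma 4.4.** *There is a set $Z$, with $|Z|<12p$, having the following property. For every marked edge with both ends in $\beta(Z)$, there is a node $w$ such that $\beta(Z\cup\{w\})$ contains neither end.*

**Proof.** Let $\mathcal M$ be a maximal free matching of marked edges, possibly empty. Let $Y$ be its set of ends and $r=|Y|$. By Lemma 4.3, $r\le4p-2$. The function

$$\sigma(U)=|\partial U|-|Y\setminus U|$$

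is submodular, and it is nonnegative on large sets. The set $\beta(Y)$ is large, avoids $Y$, and has $\sigma=0$. Let $U_0$ be minimal under inclusion with these three properties, and put $Z_0=\partial U_0$. Then $|Z_0|=r$, and

$$|\partial U|\ge r+1\quad\text{for every large }U\subsetneq U_0. \tag{4.5}$$

For each $z\in Z_0$ choose a neighbor $z'\in U_0$, and let $Z'$ be the set of chosen nodes. Among the large subsets of $U_0\setminus Z'$, choose $U_1$ with the smallest boundary and, subject to that, minimal under inclusion. The set $\beta(Z_0\cup Z')$ is a candidate, so $|\partial U_1|\le2r$. Put $Z=Z_0\cup\partial U_1$. Then $|Z|\le3r<12p$, and $\beta(Z)\subseteq U_1$ by (4.1).

Let $ab$ be a marked edge inside $\beta(Z)$. Adding it to $\mathcal M$ gives a matching that is not free. Hence some large $U$ satisfies

$$0\le\sigma(U)<|\{a,b\}\setminus U|. \tag{4.6}$$

The set $U'=U\cap U_0$ has at most $2r+1$ boundary nodes, so it is large. It omits $a$ or $b$, so (4.5) applies to it. By submodularity,

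$$1\le\sigma(U')\le\sigma(U)+\sigma(U_0)-\sigma(U\cup U_0)\le\sigma(U)\le1.$$

Thus $|\partial U'|=r+1$, and (4.6) shows that $U'$ contains neither $a$ nor $b$.

Suppose that some $z\in Z_0$ is not in $\partial U'$. Then $z'\notin U'\cup U_1$, so $|\partial(U'\cup U_1)|\ge r+1$ by (4.5). Now (4.2) gives $|\partial(U'\cap U_1)|\le|\partial U_1|$. Hence $U'\cap U_1$ is large. It is a proper subset of $U_1$, since it omits $a$, and this contradicts the choice of $U_1$.

It follows that $\partial U'=Z_0\cup\{w\}$ for some node $w$. By (4.1), $\beta(Z\cup\{w\})\subseteq U'$. □

**Proof of Theorem 4.1.** Take $Z$ from Lemma 4.4 and let $U=\beta(Z)$. For $w\in U$, a *lobe at $w$* is a component of $G[U]-w$ other than $\beta(Z\cup\{w\})$. Let $B$ be the set of nodes of $U$ that lie in no lobe.

For a marked edge inside $U$, the node $w$ of Lemma 4.4 lies in $U$, since otherwise $\beta(Z\cup\{w\})=U$. At least one end of the edge differs from $w$, and that end lies in a lobe. This proves (a).

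Let $L$ be a lobe at $w$ that is maximal under inclusion among all lobes. Suppose that $w$ lies in a lobe $L'$. The set $U\setminus L'$ is connected, is large and avoids $w$, so it is contained in $\beta(Z\cup\{w\})$. Then $L\subseteq L'\setminus\{w\}$, contrary to maximality. Hence $w\in B$.

The components of $G-Z-B$ are therefore the maximal lobes and the components of $G-Z$ other than $U$. Each has at most one neighbor in $B$, and each is disjoint from a large set. This proves (b).

To find the sets, try every $Z$ of size at most $12p$ with $B=\emptyset$. If all fail, construct $B$ as above for every $Z$ of size less than $12p$, and test (a) and (b). □

**Corollary 4.5.** *Let $p(G)\le p$, where $p\ge1$, and let $W$ be a nonempty connected set with $|\partial W|\le36p+6$. In time $n^{O(p)}$ one can find disjoint sets $A,B\subseteq W\cup\partial W$ such that:*

- *$\partial W\subsetneq A$ and $|A|\le48p+7$;*
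- *no marked edge has both ends in $B$;*
- *every component $W'$ of $G[W\setminus(A\cup B)]$ has at most one neighbor in $B$ and satisfies $|\partial W'|\le36p+6$.*

**Proof.** Apply Theorem 4.1 to $S=\partial W$, obtaining $Z$ and $B_0$. Choose $w_0\in W$ and put

$$A=S\cup(Z\cap W)\cup\{w_0\},\qquad B=(B_0\cap W)\setminus\{w_0\}.$$

Each $W'$ lies in a component $C$ of $G-Z-B_0$. A node of $\partial W'$ is in $Z$, or is the unique neighbor of $C$ in $B_0$, or is in $S\cap C$, or is $w_0$. Hence $|\partial W'|\le12p+1+(24p+4)+1=36p+6$. The other assertions are immediate. □

## 5. The algorithm

We first solve the problem when all variables range over a finite set $\Lambda$ of integers and every path has few marked edges. For later use, we allow any constraint that can be tested in polynomial time and whose variables are pairwise joined by marked edges. All other constraints are simple constraints on edges.

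For a connected set $W$, let $\mathrm{Rel}(W)$ be the set of assignments to $\partial W$ that extend to $W$ so as to satisfy every constraint involving a variable of $W$. It is computed by the procedure of Fig. 1.

---

**Eliminate**$(W)$

1. Find $A$, $B$ and the components $W_1,\dots,W_m$ of Corollary 4.5.
2. Compute each $\mathrm{Rel}(W_i)$ recursively.
3. Let $\mathcal C$ consist of these relations and of the constraints that involve a variable of $W$ but no variable of any $W_i$.
4. For each assignment $y:A\to\Lambda$, decide whether $y$ extends to $B$ so as to satisfy $\mathcal C$.
5. Return the restrictions to $\partial W$ of the assignments that extend.

---

Fig. 1. The elimination procedure.

**Lemma 5.1.** *If every path has at most $p\ge 1$ marked edges and $|\partial W|\le36p+6$, then Eliminate computes $\mathrm{Rel}(W)$, with an extension for each member, in time $(n|\Lambda|)^{O(p)}$ times a polynomial in the input length.*

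**Proof.** The variables of a constraint form a clique. A constraint that meets $W_i$ therefore lies within $W_i\cup\partial W_i$, and $\partial W_i\subseteq A\cup B$. Correctness follows by induction. There are at most $n$ calls, because their sets $A\setminus\partial W$ are nonempty and pairwise disjoint.

It remains to implement Step 4. Once $y$ is fixed, every member of $\mathcal C$ becomes a truth value, a restriction on one variable of $B$, or a simple constraint between two variables of $B$. Give each variable of $B$ its largest permitted value. While some inequality $X_j-X_i\le b$ is violated, lower $X_j$ to its next permitted value, and fail if there is none. The current assignment always dominates every solution. Hence this procedure finds a solution if one exists, after at most $n|\Lambda|$ changes. □

The ladder of Example 1.1 shows that a bound on cycles does not imply a bound on paths, even in a 2-connected graph. In a 3-connected graph it does. We use the case $k=3$ of Locke's covering theorem for $k$-connected graphs, which extends work of Bondy and Locke [3].

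**Theorem 5.2** (Locke [18]). *For every path in a 3-connected graph there is a family of ten cycles that together cover each edge of the path at least four times.*

Consequently, if the edges of a 3-connected graph have nonnegative weights and every cycle weighs at most $c$, then every path weighs at most $5c/2$. The same bound clearly holds in a triangle.

**Theorem 5.3.** *Given a TCSP lying on $G$ and an integer $c\ge\max(1,c(G))$, one can decide consistency, and find a solution if there is one, in time $N^{O(c^2)}$. The time is also at most $(nR)^{O(c)}N^{O(1)}$.*

**Proof.** We may assume $c\le n$. By (F4) we may assume that $G$ is 2-connected, since a single edge is trivial. Bound all edges as in Section 3, and call the resulting network $T$. Put $p=\lfloor5c/2\rfloor$ and $\Lambda=\Lambda_p$. If $T$ is consistent, fix for the analysis a solution $x^*$ given by Lemma 3.1(ii).

We maintain a 2-connected graph $G'$ on a subset of the nodes, with nonnegative integer edge weights, and a network $T'$ lying on it. The marked edges of $G'$ are those of positive weight. Initially $G'=G$ and $T'=T$, with weight 1 on the marked edges and 0 elsewhere. The invariants are as follows, where $p(a,b)$ always refers to $G$.

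- **(I1)** Every cycle of $G'$ weighs at most $c$.
- **(I2)** Any two nodes $a,b$ of $G'$ are joined in $G'$ by a path of weight at least $p(a,b)$.
- **(I3)** Every solution of $T'$ extends to a solution of $T$. If $T$ is consistent, the restriction of $x^*$ solves $T'$.

*Choosing a piece.* Suppose that $G'$ is neither a triangle nor 3-connected. Choose a separating pair $\{u,v\}$ and a component $W$ of $G'-\{u,v\}$ with $|W|$ as small as possible. Then $\partial W=\{u,v\}$. Let $H=G'[W\cup\{u,v\}]$. Obtain $H^+$ from $H$ by adding the edge $uv$ if it is absent, and giving it the weight of a heaviest $u$–$v$ path in $G'-W$.

If $|W|=1$, then $H^+$ is a triangle. Otherwise it is 3-connected. To see this, suppose that a set $Z$ of at most two nodes separates $H^+$. Since $uv$ is an edge, some component $W'$ of $H^+-Z$ lies in $W$. Then $Z$ also separates $G'$, and $W'$ is a component of $G'-Z$. Minimality gives $W'=W$, so $Z=\{u,v\}$. But this pair does not separate $H^+$.

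Every cycle of $H^+$ expands to a cycle of $G'$ of the same weight. Every path of $G'$ with both ends in $H$ becomes a path of $H^+$ of no smaller weight, once its excursion outside $H$, if any, is replaced by $uv$. By (I1) and Theorem 5.2, all these paths weigh at most $p$. Together with (I2), this gives

$$p(H)\le p,\qquad\text{and}\qquad p(a,b)\le p\ \text{ for all nodes }a,b\text{ of }H. \tag{5.1}$$

*Replacing the piece.* Delete $W$ and the constraints that involve it. Add the edge $uv$ if it is absent, and give it the weight of a heaviest $u$–$v$ path in $H$. The graph remains 2-connected. Expanding or contracting $u$–$v$ paths in $H$ shows that (I1) and (I2) are preserved. In addition to any old constraint on $uv$, impose the following one.

*Case 1: $H$ has no marked edge.* Impose the minimal constraint between $u$ and $v$ of the STP on $H$. It is simple or empty, and (I3) is preserved.

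*Case 2: $H$ has a marked edge.* Any two edges of $H^+$ lie on a common cycle, so every edge of $H$ lies on a $u$–$v$ path in $H$. The new edge $uv$ is therefore marked. Run Eliminate$(W)$ in $H$, and impose

$$X_v-X_u\in\{\delta\in\Lambda:\ (X_u,X_v)=(0,\delta)\text{ belongs to }\mathrm{Rel}(W)\}. \tag{5.2}$$

Any values satisfying (5.2) extend to $W$, by shifting the stored extension. Conversely, (5.1) shows that $x^*_a-x^*_u\in\Lambda$ for every node $a$ of $H$, so $x^*$ satisfies (5.2). Thus (I3) is preserved.

If a constraint becomes empty, (I3) shows that $T$ is inconsistent.

*The last piece.* After fewer than $n$ replacements, $G'$ is a triangle or is 3-connected. Then (5.1) holds with $H=G'$. Run Eliminate on the whole node set, whose boundary is empty. If $T$ is consistent, a shift of $x^*$ gives a solution of $T'$ with values in $\Lambda$, so the procedure finds a solution. Any solution found extends to $T$ by undoing the replacements.

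The set $\Lambda$ is fixed throughout. Each constraint (5.2) has at most $|\Lambda|$ points, and the endpoints produced in Case 1 are lengths of paths in the original network. The total time is thus $(n|\Lambda|)^{O(p)}N^{O(1)}$. The two bounds on $|\Lambda|$ in Section 3 complete the proof. □

For fixed $c$, the hypothesis can itself be checked in polynomial time. Try every cyclic arrangement of $c+1$ marked edges, and test whether it can be completed to a cycle using the disjoint paths algorithm of [23].

**Corollary 5.4.** *Given $q\ge\max(1,c(G),p(i,j))$, the minimal constraint $M_{ij}$ can be computed in time $N^{O(q^2)}$.*

**Proof.** By (F3) and Lemma 3.1(i), all finite endpoints of $M_{ij}$ lie in the set $\Lambda_q$ of the given network. It therefore suffices to test the points $\delta\in\Lambda_q+\{-\frac12,0,\frac12\}$ for membership. To test $\delta$, add the simple constraint $X_j-X_i=\delta$ and double all numbers. Every cycle then has at most $q$ marked edges, so Theorem 5.3 applies. □

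## 6. Lower bounds and classification

By the sparsification lemma [11], ETH excludes algorithms for 3-SAT that are subexponential in the number of clauses. The usual reduction to Subset Sum then gives an $\varepsilon>0$ such that instances with $m$ numbers of $O(m)$ bits cannot be solved in time $O(2^{\varepsilon m})$. Our first bound uses the familiar device of grouping these numbers (compare [20]).

**Theorem 6.1.** *Assume ETH. There is a constant $\gamma>0$ such that, for every marked graph $G$ with $c(G)\ge1/\gamma$, consistency of the TCSPs lying on $G$ cannot be decided in time $O(N^{\gamma c(G)})$.*

**Proof.** Put $\gamma=\varepsilon/2$ and $c=c(G)$. Orient a cycle that has $c$ marked edges. Split a Subset Sum instance into $c$ groups of at most $\lceil m/c\rceil$ numbers. Label the $i$th marked edge of the cycle by the subset sums of the $i$th group, subtracting the target from those of the first group. Label the other edges of the cycle by $[0,0]$, and leave the rest of $G$ unconstrained.

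The network is consistent exactly when the instance is solvable. For fixed $G$ it can be written down in time $2^{m/c}m^{O(1)}$. The supposed algorithm would solve Subset Sum in time $2^{\gamma m}m^{O(1)}$, a contradiction. □

**Theorem 6.2** (Classification). *Let $\mathcal G$ be any class of marked graphs, and consider the TCSPs lying on its members.*

(i) *Assuming ETH, consistency is decidable in polynomial time if and only if $c(G)$ is bounded on $\mathcal G$.*

(ii) *The minimal network, written as lists of intervals, is computable in polynomial time if and only if $p(G)$ is bounded on $\mathcal G$.*

**Proof.** Part (i) follows from Theorems 5.3 and 6.1. The *if* part of (ii) follows from Corollary 5.4, since $c(G)\le p(G)+1$.

For the converse, take a path with $p=p(G)$ marked edges. Label them by the point sets $\{ak^l:0\le a<k\}$, for $l=0,\dots,p-1$. Label the other edges of the path by $[0,0]$, and leave the remaining edges unconstrained. The minimal constraint between the ends of the path consists of $k^p$ isolated points. For fixed $G$, the input has length $O(k\log k)$. If $p$ is unbounded on $\mathcal G$, no polynomial bounds the size of the output. □

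**Illustration.** On the ladders of Example 1.1, a scenario can be found in polynomial time, although the minimal network may have exponential size.

The exponent in Theorem 6.1 is linear in $c$, while that of Theorem 5.3 is quadratic. In the worst case the quadratic exponent is the true one. A path with $t$ disjunctions can pack $t$ choices into one time point, and $t$ such points can interact without creating long cycles.

**Theorem 6.3.** *Assuming ETH, consistency cannot be decided in time $f(c)N^{o(c^2)}$ for any computable $f$. This holds even if $c$ bounds the length of every cycle and every constraint has at most two intervals.*

**Proof.** Under ETH, the existence of a clique of size $q$ in a graph with $\nu$ nodes cannot be decided in time $f(q)\nu^{o(q)}$ [5]. By adding nodes adjacent to all others, we may assume that $q=t^2$ with $t\ge2$. Let the graph $\Gamma$ have nodes $0,\dots,\nu-1$, and put $L=\nu^t$.

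A *$(j,\mu)$-chain* is a path of $t$ edges that starts at $X_0$ and has new inner nodes. For $l=0,\dots,t-1$, its $l$th edge is labeled by $\{a\nu^l:0\le a<\nu\}$, except that the $j$th is labeled by $\{a(\nu^j+\mu):0\le a<\nu\}$. With $X_0=0$, the possible values of its last node are

$$g+\mu g_j\qquad(g=0,\dots,L-1), \tag{6.1}$$

where $g_j$ is the $j$th digit of $g$ in base $\nu$.

Create *hubs* $X_1,\dots,X_t$, each at the end of a chain with $\mu=0$. Their $t^2$ digits will name the nodes of the clique.

A *reader* of digit $j$ of hub $X_i$, with multiplier $\mu$ divisible by $L$, is a new node $Y$ at the end of a $(j,\mu)$-chain. It is subject to the further constraint $Y-X_i\in\{a\mu:0\le a<\nu\}$. Reducing modulo $L$ shows that $g=X_i$ in (6.1). The constraints of the reader therefore say exactly that

$$Y=X_i+\mu\,(X_i)_j. \tag{6.2}$$

For each pair of distinct digit positions, in hubs $X_i$ and $X_{i'}$ (possibly equal), create two new readers. The first, $Y$, has multiplier $-2L\nu$. The second, $Y'$, has multiplier $2L$. If the two digits are $a$ and $b$, then

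$$Y'-Y=2L(\nu a+b)+X_{i'}-X_i. \tag{6.3}$$

This value lies in the interval of radius $L-1$ about $2L(\nu a+b)$, and these intervals are disjoint for different pairs $(a,b)$. Constrain $Y'-Y$ to the union of those for which $ab$ is an edge of $\Gamma$. The network is consistent if and only if $\Gamma$ has a clique of size $t^2$. Its length is $(\nu t)^{O(1)}$.

A cycle that uses an edge of a chain uses the whole chain, including its edge at $X_0$. It therefore uses at most two chains. It uses at most $2t$ edges between hubs and readers. Each edge between two readers must be continued at both ends by a chain or by an edge to a hub, so there are at most $t+1$ of these. Every cycle thus has length at most $5t+1$.

Finally, consider a constraint on $Y'-Y$ with intervals $[a_1,b_1],\dots,[a_k,b_k]$ in increasing order, where $Y,Y'$ are now any two variables. Replace it by $[a_1,b_k]$. For each $i<k$, add a new variable $Y_i$ with

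$$Y_i-Y=0,\qquad Y'-Y_i\in[a_1,b_i]\cup[a_{i+1},b_k].$$

Doing this for every constraint preserves consistency and at most doubles the bound on cycle length. With $c=10t+2$, an algorithm running in time $f(c)N^{o(c^2)}$ contradicts the bound for cliques. □

## 7. Higher-order constraints

Statements such as "one task precedes or follows another" and "one journey lasts twice as long as another" involve more than two time points. The criterion of Theorem 6.2(i) applies to them as well.

**Definition 7.1.** A *linear network* consists of simple constraints, whose intervals may now be open at either end, and *compound* constraints. A compound constraint is a Boolean formula over strict or nonstrict inequalities between a linear form $\sum_i\alpha_iX_i$ and a constant. All data are integers, and $\sum_i\alpha_i=0$. The network *lies on* $G$ if its simple constraints are on edges and the variables of each compound constraint are pairwise joined by marked edges. It is a *difference network* if every form is a difference $X_j-X_i$.

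Any linear inequality can be given coefficient sum zero by including $X_0$ among its variables. Difference networks include disjunctive temporal problems [25], and Allen's interval relations [1] combined with metric bounds. A *literal* is an inequality occurring in a compound constraint, or its negation.

**Theorem 7.2.** *Theorem 5.3 holds for difference networks.*

**Proof.** The truth of a difference inequality depends only on the integer parts of the variables and the order of their fractional parts. A consistent network therefore has a solution in $\frac1n\mathbb Z$. Push all negations into the inequalities, multiply the constants by $n$, and replace each $X_j-X_i<b$ by $X_j-X_i\le b-1$. This preserves consistency, and solutions of the new network give solutions of the old one after division by $n$.

Define a labeling to be a set of inequalities of the network whose truth makes all constraints true. Section 3 applies, with $\Sigma$ and $R$ taking account of all constants. The variables of a constraint form a clique. They therefore lie in one nonseparable component, and they lie in the piece $H$ whenever one of them lies in $W$. A replacement never lowers the weight of a surviving edge, so the surviving compound constraints remain on marked cliques. Lemma 5.1 was proved for such constraints, and the proof of Theorem 5.3 goes through. □

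For general linear forms we have no set of candidate values. We use the faces of a hyperplane arrangement instead, where a *face* is a maximal set of points having the same sign with respect to each hyperplane. The following lemma keeps the number of hyperplanes polynomial.

**Lemma 7.3.** *Let a linear network lie on $G$, let $p\ge2$, and let $A$ be a nonempty set of nodes. Suppose that every cycle, and every path with both ends in $A$, has at most $p$ marked edges. Let $y$ be an assignment to $A$. If a set of literals together with the simple constraints has no solution extending $y$, then the same is true of a subset of at most $(p+1)^p$ literals.*

**Proof.** See Appendix A. □

**Lemma 7.4.** *Under the hypotheses of Lemma 7.3, with $p$ and $|A|$ bounded by constants, one can compute in polynomial time an arrangement of hyperplanes in $\mathbb R^A$ such that the assignments that extend to solutions form a union of faces.*

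**Proof.** We may assume that the simple constraints are consistent. A compound constraint has at most $p$ variables, because they form a marked clique.

Let $Q$ be a set of at most $(p+1)^p$ literals, and let $A_Q$ consist of $A$ and the variables of $Q$. Fact (F2) also holds with open intervals [8, Section 7]. In deciding whether $y$ extends to a solution of $Q$ and the simple constraints, we may thus replace the latter by the shortest path inequalities on $A_Q$. The resulting system has boundedly many variables and inequalities. Fourier–Motzkin elimination describes its projection on $\mathbb R^A$ by boundedly many inequalities.

Collect their hyperplanes over the polynomially many choices of $Q$. Two points of one face extend for the same sets $Q$. By Lemma 7.3, they extend for the same sets of literals of any size. Hence both extend to solutions of the network, or neither does. □

**Theorem 7.5.** *For every fixed $c$, consistency of linear networks lying on graphs with $c(G)\le c$ can be decided in polynomial time.*

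**Proof.** Assume $c\ge1$. Solutions are invariant under shifts, so we may again treat the nonseparable components separately. Perform the same replacements as in Theorem 5.3, with the same $p$ and the same recursive calls. This time we do not bound the edges, and we compute every relation exactly over the reals. Each current constraint is then the projection of a set of original constraints, whose eliminated variables occur in no other current constraint.

Consider a call on $W$, with sets $A$ and $B$. Let $T_W$ consist of the original constraints represented by the current constraints that involve $W$. An assignment to $A$ should be accepted in Step 4 exactly when it extends to a solution of $T_W$. By (5.1), Lemma 7.4 applies to $T_W$ and $A$. The dimension is at most $48p+7$, so the faces can be listed in polynomial time, each with a rational sample point. We test the sample points and store the accepted faces. Their projections on $\partial W$ represent $\mathrm{Rel}(W)$.

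To test a point, substitute it into the members of $\mathcal C$. Each $\mathrm{Rel}(W_i)$ becomes a truth value or a union of polynomially many intervals for one variable of $B$. These are found by linear programming on its stored faces. Every other constraint with at most one variable in $B$ also becomes a truth value or a union of intervals. What remains is a difference network on $B$ and a new origin, with all marked edges at the origin. Its cycles have at most two marked edges. After denominators are cleared, Theorem 7.2 solves it.

In Case 2 of a replacement, we project the accepted faces of the outermost call onto $X_v-X_u$, which gives polynomially many intervals. Every arrangement is computed from the original constraints. Hence the number of faces and the lengths of the numbers remain polynomially bounded throughout. □

Linear networks include TCSPs, so Theorem 6.2(i) holds for them too. Under ETH, however, the exponent must now be exponential in $c$. Take a complete binary tree of depth $h$, and restrict its $2^h$ leaves to the subset sums of $2^h$ groups of numbers. Require $X-X_0=(Y-X_0)+(Y'-X_0)$ at each node $X$ with children $Y,Y'$, and fix the root at the target. After $X_0$ is removed, the graph is a tree of triangles whose paths have at most $4h-2$ edges, so $c\le4h$. The argument of Theorem 6.1 excludes time $O(N^{\gamma2^h})$ for all large $h$.

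## 8. Relations to other work

Several tractable cases are instances of Theorem 5.3. STPs and trees have $c=0$. If every nonseparable component has at most $r$ nodes, the case exploited in [8], then $c\le r$. Networks whose disjunctions are unary [6, 17] have $c\le2$. More generally, $c\le2h$ if some $h$ variables meet all the disjunctions. The algorithm of [8] for series–parallel networks is consistent with Theorem 6.2, because its cost depends on the number of intervals generated, which may be exponential.

Dabrowski et al. [7] solve difference logic in time $(nR)^{O(w)}$, where $w$ is the treewidth of the incidence graph. Theorem 7.2 needs neither small treewidth nor small numbers. Other tractable classes restrict the *form* of the disjunctions, such as Horn disjunctions [14] and Kumar's two-variable disjunctions [17]. They lie outside a classification by topology.

Our methods draw on several earlier ideas. The lowering procedure in Lemma 5.1 is the standard one for max-closed constraints [13]; see also [6]. Combining a decomposition with a tractable constraint language is the idea behind backdoor treewidth [9]. Decompositions in which each child meets the unbounded part of a bag in at most one node occur, for bipartite graphs, in [12]. The large components of Section 4 follow the theory of tangles [22], and the recursion of Corollary 4.5 follows the treewidth approximation of [23]. Lemma 4.4 is in the spirit of the packing and covering results of [15]. Paths and cycles through terminals have recently been studied with graph minor methods in [2, 26]. The final count in Appendix A is of the kind used for integer programs of bounded treedepth [16].

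## 9. Summary and conclusions

Under ETH, a class of topologies admits polynomial-time temporal consistency checking exactly when its cycles carry boundedly many disjunctions. For binary and difference constraints, the optimal worst-case exponent is $\Theta(c^2)$. The same classes are tractable for arbitrary linear constraints placed on marked cliques. For listing the minimal network of a TCSP, the corresponding condition concerns paths and needs no complexity assumption.

The constants in our exponent are large, and we make no claim of practical efficiency. The classification also ignores two kinds of information that may make a problem easier: that its numbers are small, and that some of its simple constraints bound a difference on one side only. Finding the tractable topologies under either restriction remains open here.

## Appendix A. Proof of Lemma 7.3

Replace each variable $X_a$, $a\in A$, by $y_a+X_*$, where $X_*$ is one new variable. Since solutions are invariant under shifts, the new system is solvable exactly when the old one has a solution extending $y$. Its graph $G_1$ is obtained by identifying the nodes of $A$, discarding loops, and marking every image of a marked edge. A cycle of $G_1$ lifts to a cycle of $G$ or to a path with both ends in $A$. Hence $c(G_1)\le p$.

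Write the simple constraints as inequalities, and take a minimal unsolvable subsystem. We must show that it contains at most $(p+1)^p$ literals, and we may assume that it contains at least two.

By Motzkin's transposition theorem, some nonnegative combination of the inequalities is contradictory and has zero linear part. By minimality, all its coefficients are positive. By Helly's theorem, the number of inequalities exceeds the rank of their linear forms by at most one. The forms therefore constitute a *circuit*: they have a unique linear dependence up to scaling, and it involves all of them.

Now identify the two variables of each simple inequality in the subsystem. The kernel of the resulting map on linear forms is spanned by the forms of these simple inequalities. Hence the images of the forms of the literals again constitute a circuit. None of them is zero, and each has coefficient sum zero.

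Let $G_2$ have the classes of identified variables as its nodes, two classes being adjacent when a marked edge of $G_1$ joins them. Each class is connected in $G_1$. A cycle of length $\ell$ in $G_2$ therefore lifts to a cycle of $G_1$ with at least $\ell$ marked edges, so $\ell\le p$.

The support of each form is a clique of $G_2$ with at least two nodes, so it lies in exactly one nonseparable component. The spaces of zero-sum forms on the different components form a direct sum, as one sees by removing end components one at a time. Thus the whole circuit lies in one component.

We use the theorem of Briański et al. [4] that the treedepth of a 2-connected graph is at most the length of its longest cycle. It provides a rooted tree on the nodes of the component, with at most $p$ nodes on each path from the root, such that every edge joins a node to one of its ancestors. Such a tree also exists if the component is a single edge, since $p\ge2$. The support of each form lies on a path from the root. Assign the form to the deepest node of its support.

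Scale the forms so that they sum to zero. For a node $w$, let $s_w$ be the sum of the forms assigned in its subtree. The variables of that subtree occur in no other form, so $s_w$ involves only proper ancestors of $w$.

Define the *items* at a node $v$ to be the forms assigned to $v$, together with the sums $s_w$ for those children $w$ whose subtrees contain an assigned form. All items involve only $v$ and its ancestors, so they lie in a space of dimension at most $p$. If there were $p+2$ or more items, then $p+1$ of them would be dependent. This would give a dependence among a proper subfamily of the circuit, which is impossible.

Every node therefore has at most $p+1$ items. Since the tree has at most $p$ levels, the circuit has at most $(p+1)^p$ members. □
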